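# DISCRETE APPROXIMATION OF RECOURSE PROBLEMS WITH FIXED MATRICES: A FACTOR $n$ BEYOND QUANTIZATION, UP TO LOGARITHMS

Claude

*Autonomous unpublished manuscript*

For two-stage linear programs with fixed technology and recourse matrices, finite recourse costs and integrable data, we construct quadratures with $O(n)$ nodes whose error in the optimal value is, up to a power of $\log n$, at most the cost-weighted $n$-point quantization error of the right-hand side divided by $n$. The distribution is arbitrary, and the bound is uniform in the first-stage cost. For one explicit problem we prove the reverse inequality for every bounded distribution of the right-hand side and every $n$. With three or more rows, some power of the logarithm is necessary.

## 1. INTRODUCTION

This paper studies how the number of scenarios needed in a linear program with recourse depends on the distribution of its data.

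Let $m$ be a Borel probability measure on a Borel set $S\subset R^l$. The problem is to minimize

$$c^Tx+\int_S q^T(s)\,y(s)\,m(ds)\tag{1.1}$$

over $x\in R^r$ and measurable $y:S\to R^v$, subject to

$$x\in X\tag{1.2}$$

and, almost surely,

$$y(s)\in Y=\{y\mid Gy\ge g\},\tag{1.3}$$

$$Ax+Wy(s)\ge b(s).\tag{1.4}$$

The set $X$ is a nonempty bounded polyhedron. The matrices $A$ and $W$ are nonrandom and have $k$ rows.

Lepp [10, Theorem 3.1] proved that the optimal values converge when $m$ is replaced by a weakly convergent sequence of quadratures. His assumptions include bounded $S$ and $Y$, relatively complete recourse, Riemann integrable $q$ and Lipschitzian $b$. For general qualitative results see also [14].

Let $e_n$ be the least error in the optimal value that a quadrature with $n$ nodes can guarantee for all $c$. This is a best approximation problem of the kind posed by Henrion and Römisch [9]. We compare $e_n$ with the quantization error

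$$d_n=\inf_{Z\subset R^k,\ 1\le \#Z\le n}\ \int_S|q(s)|\operatorname{dist}(b(s),Z)\,m(ds).$$

For constant $q$, stability in the Kantorovich metric gives $e_n=O(d_n)$. Estimates of this type underlie scenario reduction and optimal quantization [5], [6], [15]. Quasi-Monte Carlo methods approach the order $n^{-1}$ under conditions on the density, the dual polyhedron and the effective dimension [8]. Discrepancy theory gives the order $n^{-1}$, up to logarithms, for arbitrary measures on boxes and on polytopes with fixed facet directions [1], [12]. For functions with a single kink of arbitrary direction, the worst-case order is $n^{-1/2-3/(2k)}$ (see [4], [17]).

We show that the two gains $d_n$ and $n^{-1}$ can be multiplied. Put $\Lambda_n=(\log_2 2n)^{k+1/2}$. If the recourse costs are finite and $|q|(1+|b|)$ is integrable, then

$$e_{C_0n}\le C\Lambda_n\,\frac{d_n}{n},\tag{1.5}$$

with constants depending only on $W,G,g$. For the problem in which the recourse cost is the largest shortage, we also prove

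$$e_n\ge\gamma_k\,\frac{d_n}{n},\qquad\gamma_k>0,\tag{1.6}$$

for every $m$, every bounded $b$ and every $n$. Thus, apart from the logarithm and the constants, (1.5) cannot be improved on this class of problems for *any single* bounded distribution, whether smooth, singular or discrete. For $k\ge3$ the logarithm cannot be removed from (1.5). Its exact power is left open.

We also keep the weights and move only the nodes. For bounded data and any partition of $S$, one node can be chosen in each cell so that the usual *sum* of the local error bounds is replaced by their *maximum*, times $C\Lambda_n$.

Under the hypotheses of [10], (1.5) gives the order $\Lambda_n n^{-1-1/\min(k,l)}$. Our quadratures are constructed from the second-stage data. No rate is claimed for an arbitrary convergent sequence of quadratures.

Section 2 describes the discretization and collects the tools. The upper and lower bounds are proved in Section 3.

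## 2. DISCRETIZATION AND AUXILIARY RESULTS

Write $|\cdot|$ for the Euclidean norm, $\delta_s$ for the unit mass at $s$, and

$$\Phi(q,u)=\inf\{q^Ty\mid y\in Y,\ Wy\ge u\}.$$

We use two assumptions.

A 1) $\Phi(q(s),b(s)-Ax)$ is finite for all $x\in X$ and $s\in S$.

A 2) The functions $q$ and $b$ are Borel, and $\int_S|q|(1+|b|)\,dm<\infty$.

The optimal value of (1.1)–(1.4) is then

$$f^*(c)=\min_{x\in X}\,\{c^Tx+F(x)\},\qquad F(x)=\int_S\Phi(q(s),b(s)-Ax)\,m(ds).$$

**Remark 2.1.** In [10] the function $y$ must be Riemann integrable. Under the hypotheses made there, this does not change the value. Indeed, one can approximate an optimal $y$ in $L^1$ by continuous functions and project these pointwise onto the feasible polyhedron, which depends continuously on $s$.

**Definition 2.1.** A *quadrature* is a measure $\nu=\sum_i m_i\delta_{s_i}$ with finitely many nodes $s_i\in S$ and positive weights of sum one. Replacing $m$ by $\nu$ defines $F_\nu$ and $f_\nu^*(c)$. We put

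$$e(\nu)=\sup_{c\in R^r}|f_\nu^*(c)-f^*(c)|,\qquad e_n=\inf\{e(\nu)\mid \nu\text{ has at most }n\text{ nodes}\}.$$

The first lemma is a form of the basis decomposition theorem of Walkup and Wets [19].

**Lemma 2.1.** There are Lipschitz functions $\lambda_j\ge0$ on $R^v$ with $\lambda_j(0)=0$, and functions $\varphi_j$ on $R^k$, each a maximum of finitely many affine functions, such that

$$\Phi(q,u)=\sum_{j=1}^J\lambda_j(q)\varphi_j(u)$$

whenever $\Phi(q,u)$ is finite. They depend only on $W,G,g$.

*Proof.* Bring the second-stage program to standard form by splitting $y$ and adding slack variables. The reduced costs of all bases are linear forms in $q$. Together with the coordinates, they cut $R^v$ into pointed cones. Subdivide these into a simplicial fan whose rays are generated by $q_1,\dots,q_J$. Expanding $q=\sum_j\lambda_j(q)q_j$ in the smallest cone containing $q$ defines continuous piecewise linear functions $\lambda_j\ge0$.

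Let $\varphi_j(u)$ be the maximum of the basic objective values for the cost $q_j$ over all bases that are dual feasible for $q_j$. If there is no such basis, put $\varphi_j=0$.

If $\Phi(q,u)$ is finite, some basis is primal feasible for $u$ and dual feasible for $q$. No reduced cost changes sign on a cone of the fan, so this basis is dual feasible for every $q_j$ with $\lambda_j(q)>0$. Its objective value is linear in the cost, and equals $\Phi(q,u)$ at $q$ and $\varphi_j(u)$ at each of these $q_j$. □

Consequently $F(x)=\int Q(Ax,s)\,m(ds)$ on $X$, where

$$Q(t,s)=\sum_{j=1}^J\lambda_j(q(s))\,\varphi_j(b(s)-t),\qquad t\in R^k.\tag{2.1}$$

The functions $F$ and $F_\nu$ are convex and continuous. By conjugate duality $F(x)=\sup_c\{f^*(c)-c^Tx\}$ on $X$, and likewise for $F_\nu$. Hence

$$e(\nu)=\max_{x\in X}|F_\nu(x)-F(x)|.\tag{2.2}$$

The next lemma goes back to Varchenko and Gelfand [18]. Inequalities between vectors are read coordinatewise.

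**Lemma 2.2.** Let $\varphi$ be a maximum of finitely many affine functions on $R^k$. There are finitely many vectors $w_\alpha$ and affine maps $T_\alpha:R^k\to R^k$ such that, outside a finite union $H$ of hyperplanes,

$$\nabla\varphi(u)=\sum_\alpha w_\alpha\,\mathbf 1[T_\alpha u<0].$$

*Proof.* The gradient is constant on the cells of an arrangement of hyperplanes $\ell_i=0$. Off their union $H$ it is therefore a multilinear polynomial in the functions $\chi_i=\mathbf 1[\ell_i<0]$.

Any $k+1$ of the $\ell_i$ have a nontrivial combination $\sum a_i\ell_i$ equal to a nonpositive constant. The terms with $a_i\ne0$ cannot all be positive. So a product of factors $\chi_i$ or $1-\chi_i$, one for each such $i$, vanishes off $H$. After multiplication by the remaining $\chi_i$, this relation expresses the product of all $k+1$ functions through monomials of lower degree.

By induction the polynomial can be taken of degree at most $k$. Each monomial then has the required form, with any unused coordinates of $T_\alpha$ set equal to $-1$. □

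**Definition 2.2.** A family $\mathscr K$ of finitely supported positive measures on $S$ *represents* a finite measure $m'$ if, for every $m'$-integrable Borel vector function $f$,

$$\int f\,dm'\in\operatorname{conv}\Big\{\int f\,d\nu\ \Big|\ \nu\in\mathscr K\Big\}.$$

**Lemma 2.3.** Let $m'\ne0$ be a finite positive measure concentrated on a Borel set $S'$. Each of the following families represents $m'$:

1) the measures $m'(S')\delta_s$, $s\in S'$;

2) for given integrable Borel functions $f_1=1,f_2,\dots,f_N$, the positive measures on $S'$ with at most $N$ atoms that give these functions the same integrals as $m'$.

*Proof.* The first statement is Richter's theorem [13]: the mean of an integrable random vector belongs to the convex hull of its values.

For the second, apply this theorem to $(f,f_1,\dots,f_N)$ to obtain a finitely supported $\nu_0$ with the same integrals as $m'$. The positive measures on $\operatorname{supp}\nu_0$ with the prescribed integrals of $f_1,\dots,f_N$ form a polytope containing $\nu_0$. Its vertices have at most $N$ atoms. □

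Moment-preserving measures of the second kind were used cell by cell by Bourgain and Lindenstrauss [4].

We shall also need Banaszczyk's theorem [2]: if a symmetric convex body $K\subset R^N$ has standard Gaussian measure at least $1/2$, then any finite sequence of vectors of length at most one has a signed sum in $5K$. The following extension is due to Bansal, Dadush, Garg and Lovett [3]. We include a short derivation.

**Lemma 2.4.** Let $K$ be as above. Let $V_1,\dots,V_n$ be subsets of the unit ball with $0\in\operatorname{conv}V_i$. Then $\sum_iw_i\in18K$ for some $w_i\in V_i$.

*Proof.* We may assume that the $V_i$ are finite. For large $p$, choose from each $V_i$ a list of $2^p$ elements, with repetitions, whose mean is as close to zero as desired.

A list of $2^j$ vectors in the unit ball can be split into halves whose means differ from the original mean by $\pm w$, with $|w|\le2^{(1-j)/2}$. To see this, pair the elements, split each pair at random and compute $E|w|^2$. By Banaszczyk's theorem we can keep one half of each list so that the sum of the means changes by an element of $5\cdot2^{(1-j)/2}K$.

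Do this for $j=p,\dots,1$. The total change lies in $18K$. Since there are finitely many possible selections and $K$ is closed, the claim follows as $p\to\infty$. □

## 3. ERROR BOUNDS FOR THE DISCRETE APPROXIMATION

The main step is to balance *increments* of the recourse function, so that the length of the increments appears as a factor in the error. The combination of dyadic boxes with Banaszczyk's theorem is the one used for Tusnády's problem in [11], [12].

**Proposition 3.1.** Let $\varphi_1,\dots,\varphi_N$ be maxima of finitely many affine functions on $R^k$. For Borel functions $a_p:S\to R$ and $b_p,b'_p:S\to R^k$ put

$$\Delta_p(t,s)=a_p(s)\big[\varphi_p(b_p(s)-t)-\varphi_p(b'_p(s)-t)\big],\qquad \omega=\sum_{p=1}^N|a_p|\,|b_p-b'_p|.$$

Let $m=m^1+\dots+m^n$, where $m^i$ is represented by $\mathscr K_i$. Suppose that $\int\omega\,d\nu\le\eta$ for all $\nu\in\mathscr K_i\cup\{m^i\}$ and all $i$. Then there are $\nu_i\in\mathscr K_i$ such that $\nu=\sum_i\nu_i$ satisfies

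$$\Big|\int\Delta_p(t,s)\,(\nu-m)(ds)\Big|\le C\Lambda_n\eta\qquad(t\in R^k,\ p=1,\dots,N).\tag{3.1}$$

The constant $C$ depends only on $k$ and $\varphi_1,\dots,\varphi_N$.

*Proof.* The case $\eta=0$ is trivial, so let $\eta>0$.

*Reduction to orthants.* Write $O(y)=\{\theta\in R^k\mid\theta<y\}$. In the notation of Lemma 2.2, let $T_\alpha^0$ be the linear part of $T_\alpha$. If $b'-t\notin H$, the segment from $b'-t$ to $b-t$ meets $H$ in finitely many points. Therefore

$$a[\varphi(b-t)-\varphi(b'-t)]=\sum_\alpha a\,w_\alpha^T(b-b')\int_0^1\mathbf 1\big[T_\alpha(b'+\tau(b-b'))\in O(T^0_\alpha t)\big]\,d\tau .$$

Split the coefficients into positive and negative parts. We obtain positive measures $\pi^\beta_s$ on $R^k$, Borel in $s$, and linear maps $M_\beta$, indexed by a fixed finite set $B$, with two properties:

- $\sum_\beta\pi_s^\beta(R^k)\le C_1\omega(s)$;
- for each $s$ and Lebesgue-almost every $t$, $\Delta_p(t,s)$ is a fixed signed sum of terms $\pi_s^\beta(O(M_\beta t))$.

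Put $\pi^\beta_\nu=\int\pi_s^\beta\,\nu(ds)$. Since $|\Delta_p|\le C\omega$, the integral in (3.1) is continuous in $t$. By Fubini's theorem it is therefore enough to achieve

$$|\pi_\nu^\beta(O(y))-\pi_m^\beta(O(y))|\le C\Lambda_n\eta\quad\text{for all }\beta\text{ and }y.\tag{3.2}$$

Rescale so that $C_1\eta=1$. Then each $\pi_m^\beta$ has mass at most $n$.

*Reduction to finitely many orthants.* Fix $\beta$. On each axis choose at most $n$ quantile points so that every complementary open interval has marginal $\pi_m^\beta$-mass at most one. These points and intervals form an ordered list of at most $2n+1$ sets.

Call a product of unions of initial parts of these lists a *grid orthant*. There are at most $(2n+2)^k$ of them. Every $O(y)$ lies between grid orthants $O'\subset O''$ with $\pi_m^\beta(O''\setminus O')\le k$. As the measures are positive, it suffices to prove (3.2) for grid orthants.

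*Selection.* Pad each list with empty sets to length $2^{j-1}$, where $j=1+\lceil\log_2(2n+1)\rceil$. Call a product of unions of dyadic blocks of the lists a *dyadic box*. Each point lies in at most $j^k$ dyadic boxes, and each grid orthant is a disjoint union of at most $j^k$ of them.

Let $f(s)$ be the vector with coordinates $\pi_s^\beta(E)$, where $\beta\in B$ and $E$ is a dyadic box for $\beta$. For $\nu'\in\mathscr K_i\cup\{m^i\}$, the coordinates of $\int f\,d\nu'$ lie in $[0,1]$ and have sum at most $j^k$. Thus the sets

$$V_i=\Big\{\int f\,d(\nu'-m^i)\ \Big|\ \nu'\in\mathscr K_i\Big\}$$

lie in the ball of radius $2j^{k/2}$, and $0\in\operatorname{conv}V_i$.

The error on a grid orthant equals $u^T\!\int f\,d(\nu-m)$ for a zero-one vector $u$ with $|u|\le j^{k/2}$. There are at most $N_0=\#B\,(2n+2)^k$ such vectors. By the Gaussian tail bound, the set

$$\big\{w\ \big|\ |u^Tw|\le j^{k/2}\sqrt{2\ln(8N_0)}\ \text{ for all these }u\big\}$$

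has Gaussian measure at least $3/4$. Apply Lemma 2.4, with the $V_i$ rescaled, to its intersection with a large ball. The resulting $\nu_i$ give an error of at most $36j^k\sqrt{2\ln(8N_0)}\le C\Lambda_n$ on every grid orthant. □

We come to the main result. Write $\operatorname{osc}_Eb=\sup_{s,s'\in E}|b(s)-b(s')|$.

**Theorem 3.1.** Let A 1) and A 2) hold, and let $S_1,\dots,S_n$ be a Borel partition of $S$.

1) For any $z_1,\dots,z_n\in R^k$ there is a quadrature $\nu$ with at most $C_0n$ nodes such that $\nu(S_i)=m(S_i)$ for all $i$ and

$$e(\nu)\le\frac{C\Lambda_n}{n}\sum_{i=1}^n\int_{S_i}|q(s)|\,|b(s)-z_i|\,m(ds).\tag{3.3}$$

The integer $C_0$ and the constant $C$ depend only on $W,G,g$. In particular, (1.5) holds.

2) If $q$ and $b$ are bounded and all $m(S_i)>0$, there are points $s_i\in S_i$ such that $\nu=\sum_i m(S_i)\delta_{s_i}$ satisfies

$$e(\nu)\le C'\Lambda_n\max_{1\le i\le n}\ m(S_i)\,(\operatorname{osc}_{S_i}b+\operatorname{osc}_{S_i}q).\tag{3.4}$$

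The constant $C'$ depends only on $W,G,g$ and on bounds for $q$, $b$ and the set $AX$.

In both cases $\nu$ can be chosen independently of $c$, $A$ and $X$.

*Proof.* 1) Discard the cells of measure zero. For $s\in S_i$, formula (2.1) gives

$$Q(t,s)=\sum_j\lambda_j(q(s))\varphi_j(z_i-t)+\sum_j\lambda_j(q(s))\big[\varphi_j(b(s)-t)-\varphi_j(z_i-t)\big].\tag{3.5}$$

The second sum consists of increments as in Proposition 3.1, with

$$\omega(s)=\sum_j\lambda_j(q(s))\,|b(s)-z_i|\le C|q(s)|\,|b(s)-z_i|.$$

Let $\Omega_i=\int_{S_i}\omega\,dm$ and $\Omega=\sum_i\Omega_i$. Write the restriction of $m$ to $S_i$ as a sum of $1+\lfloor n\Omega_i/\Omega\rfloor$ equal measures, or leave it whole if $\Omega=0$. This gives at most $2n$ summands, and the integral of $\omega$ against each is at most $\Omega/n$.

By Lemma 2.3, each summand is represented by the measures on its cell that have at most $J+2$ atoms and preserve the integrals of

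$$1,\quad\lambda_1(q(\cdot)),\ \dots,\ \lambda_J(q(\cdot)),\quad\omega .$$

Apply Proposition 3.1 to these families with $\eta=\Omega/n$. We obtain a quadrature with at most $2(J+2)n$ nodes that preserves the mass of every cell. It integrates the first sum in (3.5) exactly, and the second with error at most $C\Lambda_{2n}\Omega/n$ for all $t$. By (2.2) this proves (3.3).

To obtain (1.5), take any $Z=\{z_1,\dots,z_n\}$ and partition $S$ according to the point of $Z$ nearest to $b(s)$.

2) Fix $\sigma_i\in S_i$. For $s\in S_i$ put $\mu_j(s)=\lambda_j(q(s))-\lambda_j(q(\sigma_i))$. Then

$$\begin{aligned}Q(t,s)=Q(t,\sigma_i)&+\sum_j\lambda_j(q(s))\big[\varphi_j(b(s)-t)-\varphi_j(b(\sigma_i)-t)\big]\\&+\sum_j\mu_j(s)\big[\varphi_j(b(\sigma_i)-t)-\varphi_j(-t)\big]+\sum_j\mu_j(s)\varphi_j(-t).\end{aligned}$$

The first two sums consist of increments. Each function $\mu_j$ is itself an increment: take $\varphi(u)=u_1$, $a=\mu_j$, $b=(1,0,\dots,0)^T$ and $b'=0$. For these $3J$ increments we have $\omega\le C'(\operatorname{osc}_{S_i}b+\operatorname{osc}_{S_i}q)$ on $S_i$, because the $\lambda_j$ are Lipschitz.

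Apply Proposition 3.1 with $\mathscr K_i=\{m(S_i)\delta_s\mid s\in S_i\}$. The term $Q(t,\sigma_i)$ is integrated exactly, and the factors $\varphi_j(-t)$ are bounded for $t\in AX$. Hence (3.4) follows. □

**Corollary 3.1.** Let A 1) hold, let $S$ be compact, $q$ bounded and Borel, and $b$ Lipschitzian. Then

$$e_n=O\big(\Lambda_n\,n^{-1-1/\min(k,l)}\big).$$

Moreover, there are quadratures $\nu_n$ with at most $n$ nodes that converge weakly to $m$ and satisfy $e(\nu_n)=O(\Lambda_nn^{-1-1/l})$. Every optimal first-stage solution for $\nu_n$ is $2e(\nu_n)$-optimal for (1.1)–(1.4).

*Proof.* Cutting $b(S)$ by a cubic grid gives $d_n=O(n^{-1/k})$. Cutting $S$ by a cubic grid into at most $n/C_0$ cells of diameter $O(n^{-1/l})$, and taking $z_i\in b(S_i)$, makes the sum in (3.3) $O(n^{-1/l})$. The latter quadratures preserve the masses of the cells, so they converge weakly. The last statement follows from (2.2). □

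For the lower bounds, let $b$ be any Borel function with values in $[-L,L]^k$, and consider

$$\min\Big\{c^Tx+\int_Sy(s)\,m(ds)\ \Big|\ x\in[-L,L]^k,\ \ 0\le y(s)\le2L,\ \ x_i+y(s)\ge b_i(s),\ i=1,\dots,k\Big\}.\tag{3.6}$$

Its recourse cost is $\psi(b(s)-x)$, where $\psi(u)=\max(0,u_1,\dots,u_k)$.

**Theorem 3.2.** There is $\gamma_k>0$, depending only on $k$, such that for problem (3.6), every $m$ and every quadrature $\nu$ with nodes $s_1,\dots,s_n$,

$$e(\nu)\ge\frac{\gamma_k}{n}\int_S\min_i|b(s)-b(s_i)|\,m(ds).$$

In particular, (1.6) holds.

*Proof.* Put $\varepsilon=e(\nu)$. In this proof $C$ depends only on $k$. We first note that

$$\Big|\int\psi(b(s)-t)\,(\nu-m)(ds)\Big|\le\varepsilon\quad\text{for all }t\in R^k.\tag{3.7}$$

Indeed, if $\min_it_i<-L$, adding the same number to all $t_i$ until the minimum is $-L$ changes the integrand by a constant. Replacing each $t_i>L$ by $L$ then changes nothing. So (3.7) follows from (2.2).

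*Test functions.* Put $u_0=0$ and define the norm

$$\|u\|=\max_{0\le i\le k}u_i-\min_{0\le i\le k}u_i .$$

It satisfies $|u|_\infty\le\|u\|\le2|u|_\infty$. All distances in the rest of the proof refer to this norm. For $h>0$ consider the Courant hat function

$$\beta_h(u)=(h-\|u\|)_+=\int_R\ \prod_{i=0}^k\mathbf 1[u_i-h\le\tau<u_i]\,d\tau .$$

Write each factor as $\mathbf 1[u_i-h\le\tau]-\mathbf 1[u_i\le\tau]$ and expand. This gives

$$\beta_h(u)=(-1)^k\sum_{I\subset\{0,\dots,k\}}(-1)^{\#I}\max_{0\le i\le k}\big(u_i-h\mathbf 1[i\in I]\big).$$

Each maximum is a translate of $\psi$ plus a constant. By (3.7), for every $z$ and $h$ the quadrature error for $\beta_h(b(\cdot)-z)$ is at most $2^{k+1}\varepsilon$.

The integral formula also shows that $\sum_{z\in h\mathbb Z^k}\beta_h(u-z)=h$. Put $\Gamma_0=0$ and

$$\Gamma_h(u)=\sum_{z\in h\mathbb Z^k,\ |z|_\infty=h}\beta_h(u-z).$$

Then $0\le\Gamma_h(u)\le\min(h,\|u\|)$, with equality on the right for $|u|_\infty\le h$. Also $\Gamma_h(u)=0$ for $|u|_\infty\ge2h$. Hence, for $a\ge0$ and $h>2a$, the function $\Gamma_h-\Gamma_a$

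- is nonnegative;
- vanishes if $\|u\|\le a$ or $\|u\|\ge4h$;
- is at least $\|u\|/2$ if $2a\le\|u\|\le h$.

The quadrature error for any of its translates is at most $C\varepsilon$.

Let $Z=\{b(s_1),\dots,b(s_n)\}$ and $\rho(u)=\operatorname{dist}(u,Z)$. It suffices to cover $b(S)\setminus Z$ by at most $3n$ sets $E$ with

$$\int_{b^{-1}(E)}\rho(b(s))\,m(ds)\le C\varepsilon.\tag{3.8}$$

The covering follows the idea of compressed quadtrees (see [7]).

*Sets of the first kind.* Order the points of $Z$ as $z_1,z_2,\dots$ so that each is farthest from the set of its predecessors. Let $h_i$ be that distance, with $h_1=\infty$. The $h_i$ do not increase, and for every $h>0$ each point of $Z$ lies within $h$ of some $z_i$ with $h_i>h$. For $i\ge2$ let

$$E_i=\{u\mid h_i/16\le\rho(u)<8h_i,\ \ \|u-z_i\|\le64h_i\}.$$

A maximal $h_i/32$-separated subset of $E_i$ has at most $C$ points. The sum of the hats $\beta_{h_i/16}$ centred at these points vanishes on $Z$, and on $E_i$ it is at least $h_i/32\ge\rho/256$. So (3.8) holds for $E_i$.

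*Sets of the second kind.* Call a nonempty $U\subset Z$ a *cluster* if $\operatorname{dist}(U,Z\setminus U)>8\operatorname{diam}U$. The set $Z$ counts as a cluster. Two intersecting clusters are nested, since otherwise each would have a larger diameter than the other. Hence there are fewer than $2n$ clusters.

For a cluster $U$ fix $z\in U$, and put $a=\operatorname{diam}U$ and $h=\operatorname{dist}(U,Z\setminus U)/4$. If $U=Z$, take instead any $h>2\operatorname{diam}b(S)$. The function $(\Gamma_h-\Gamma_a)(\cdot-z)$ is nonnegative, vanishes on $Z$, and is at least $\rho/2$ on

$$E_U=\{u\mid2a\le\|u-z\|\le h\}.$$

So (3.8) holds for $E_U$.

*The sets cover $b(S)\setminus Z$.* Let $u\in b(S)$ with $\rho=\rho(u)>0$. If some $i$ satisfies $\|u-z_i\|\le8\rho$ and $\rho/8<h_i\le16\rho$, then $u\in E_i$.

Otherwise, every $z_i$ with $\|u-z_i\|\le8\rho$ and $h_i>\rho/8$ has $h_i>16\rho$. Two such points would be more than $16\rho$ apart, so there is at most one. Every point of

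$$U=\{z\in Z\mid\|u-z\|\le7\rho\}$$

lies within $\rho/8$ of such a point, whence $\operatorname{diam}U\le\rho/4$. As $U$ contains a point of $Z$ nearest to $u$, we have $\rho\le\|u-z\|\le5\rho/4$ for all $z\in U$. It follows that $\operatorname{dist}(U,Z\setminus U)>5\rho$. Thus $U$ is a cluster and $u\in E_U$.

Summing (3.8) over the covering and using $|u|\le\sqrt k\,\|u\|$ completes the proof. □

**Corollary 3.2.** Let $b$ be bounded, and let its distribution have quantization dimension $D\in(0,\infty)$ of order one [6]. That is, let $d_n=n^{-1/D+o(1)}$ when $|q|=1$. Then

$$e_n\le n^{-1-1/D+o(1)}$$

for every problem with this right-hand side that satisfies A 1) and has bounded Borel $q$. For problem (3.6) equality holds.

*Proof.* Combine (1.5) and (1.6), using the monotonicity of $e_n$. □

The last theorem shows that (1.5) is false without a logarithm, whatever the value of $C_0$. The proof uses Roth's orthogonal function method [16].

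**Theorem 3.3.** Let $k\ge3$. There is $\gamma'_k>0$ such that, for all integers $M\ge1$ and $n\ge2$, some problem (3.6) with $b(s)=s$ and finite $S\subset[0,1]^k$ satisfies

$$e_{Mn}\ge\gamma'_k\,M^{-2}(\log n)^{(k-2)/2}\,\frac{d_n}{n}>0.$$

*Proof.* Put $\kappa=k-1$, and choose $j$ with $16n\le2^j<32n$. The dyadic boxes of volume $2^{-j}$ in $[0,1)^\kappa$ have $N=\binom{j+\kappa-1}{\kappa-1}$ different shapes.

Let $P\subset(0,1)^\kappa$ have $n$ points. Call a pair consisting of a point $p\in P$ and a shape *good* if the box of that shape containing $p$ has two properties:

- it contains no other point of $P$;
- each coordinate of $p$ is at least $1/(32\kappa)$ of the corresponding side length away from both ends of that side.

For independent uniform points, a pair fails to be good with probability at most $1/16+1/16$. Fix $P$ for which at most $nN/8$ pairs fail.

Let $m$ be uniform on $S=\{h,2h,\dots,2Mh\}\times P$, where $h>0$ is small. Then $0<d_n\le2Mh$. A quadrature $\nu$ with at most $Mn$ nodes has at most $n/2$ nodes in some layer $\{ih\}\times P$. Put

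$$\sigma_p=(m-\nu)\{(ih,p)\},\qquad \Theta(y)=\sum_{p<y}\sigma_p .$$

At least $n/2$ of the $\sigma_p$ equal $1/(2Mn)$.

Suppose that each coordinate of $y$ differs by more than $2Mh$ from the corresponding coordinates of all points of $P$. Consider the second difference of $\psi(s-(t_1,y))$ over $t_1=(i-1)h,\ ih,\ (i+1)h$. It equals $h$ if $s=(ih,p)$ with $p<y$, and it vanishes at all other points of $S$. By (3.7),

$$h|\Theta(y)|\le4e(\nu).\tag{3.9}$$

The function $\Theta$ is constant on each open cell of the grid determined by the coordinates of $P$. For small $h$ every such cell contains an admissible $y$. So (3.9) holds almost everywhere in the unit cube.

Let $E=I_1\times\dots\times I_\kappa$ be the box of a good pair with point $p$, and let $\chi_E$ be its product Haar function, with values $\pm1$ on $E$. Points of $P$ outside $E$ contribute nothing to $\int\Theta\chi_E$. Therefore

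$$\Big|\int\Theta\chi_E\Big|=|\sigma_p|\prod_{a=1}^\kappa\operatorname{dist}(p_a,\partial I_a)\ge(32\kappa)^{-\kappa}\,2^{-j}|\sigma_p|.$$

At least $3nN/8$ good pairs have $\sigma_p=1/(2Mn)$, and their boxes are distinct. Bessel's inequality gives

$$\int\Theta^2\ge\frac{3nN}{8}\,(32\kappa)^{-2\kappa}\,2^{-j}\,(2Mn)^{-2}.$$

The right side is at least $(\log n)^{k-2}(Mn)^{-2}$ times a positive constant depending only on $k$. Together with (3.9) and $h\ge d_n/(2M)$, this proves the theorem. □

**Example.** In (3.6) take $k=1$, $b(s)=s$ and Lebesgue measure on $[0,1]$, so that $d_n=1/(4n)$. With equal weights, the nodes $i/n$ used in the example of [10] give $e(\nu)=1/(2n)$. The midpoints of the same cells give $e(\nu)=1/(8n^2)$. Theorem 3.1 extends this gain of a factor $n$ to all distributions and dimensions, at the price of $\Lambda_n$.

For a singular case, let $k$ be arbitrary, let $b(s)=s$, and let $m$ be the product of $k$ middle-third Cantor measures. Put $D=k\log2/\log3$. The $n=2^{kj}$ cells of generation $j$ have mass $1/n$ and diameter $\sqrt k\,n^{-1/D}$. By (3.4), one node in each cell, with equal weights, achieves

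$$e(\nu)=O(\Lambda_n\,n^{-1-1/D})$$

in any problem with constant $q$ that satisfies A 1). On the other hand, the $2^kn$ cells of the next generation are at least $n^{-1/D}/3$ apart, so $d_n\ge n^{-1/D}/12$ in problem (3.6). By Theorem 3.2, no choice of $n$ nodes and positive weights gives an error below $\gamma_kn^{-1-1/D}/12$ in that problem.

**Remark.** The lower bound (1.6) holds for every distribution of a bounded right-hand side, but it is asserted only for problem (3.6). Particular problems, such as those with affine recourse cost, can have smaller errors. For $k\ge3$, the best exponent of the logarithm in (1.5) lies between $(k-2)/2$ and $k+1/2$.
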